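# Lower Bounds and Exact Solutions for Transfers Between Circular Orbits Using Natural Precession

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerf's strategy for transfers between circular orbits joins two Edelbaum legs by a circular drift orbit. We bound what arbitrary thrust laws and elliptic orbits can gain over it in the secular $J_2$ model. At equal mean precession rate, with the leg durations neglected, the largest gain factor tends to $\pi/2$ for small maneuvers. Its exact value over all missions with a perigee floor is an explicit function of the radius ratio. When the end orbits have equal radii and the precession must be accelerated, a plane convex problem gives the global optimum under explicit angle and perigee conditions, with an elliptic drift orbit. No transfer performs Cerf's 598 m/s example for 486 m/s or less.

## 1. Introduction

A vehicle that visits several debris, or deploys a constellation, has to make large changes of the Right Ascension of the Ascending Node (RAAN). These changes are affordable because the Earth flattening turns the node for free, at a rate that can be tuned by moving to a drift orbit.

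Cerf [1] posed the minimum-fuel problem in Edelbaum's averaged model [2], where the orbit stays circular and the yaw angle has constant magnitude over each revolution. He obtained thrust–coast–thrust solutions and noted that the model makes them sub-optimal, without quantifying the loss. Later works have enlarged the family of strategies.

- In [3] a yaw switch steering lowers the consumption of some missions. A related approximate model is given in [4].
- In [5,6] the engine is switched off during part of each revolution, and [6] allows small eccentricities.
- In [7] a linearized two-impulse model gives a closed-form estimate, which may fall on either side of the true cost.
- In [8] the size, eccentricity and inclination of the drift orbit are searched numerically, with four impulses per transfer.

These works give feasible transfers or estimates. To our knowledge, none gives a lower bound valid for all controls or proves a transfer globally optimal. Global results are classical for time-free Keplerian transfers [9,10,11]. We borrow from that theory the special role of apsidal impulses and the bi-parabolic maneuver.

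This paper allows any thrust level, any steering and any eccentricity below 1. Let $J$ be the cost of a transfer, and $C$ the cost of Cerf's strategy for the same mean precession rate, with the leg durations neglected. We prove the following.

- **General bound (§2.4).** We have $J\ge \frac2\pi C-\frac4{\pi^2}C^2/V_m$, where $V_m$ is the smaller end velocity. The constant $2/\pi$ is sharp. A companion bound covers transfers that also change the RAAN by thrust.
- **Exact worst case (§2.5).** If the perigee radius stays at least $R$ and the end radii are at most $\rho R$, the supremum of $C/J$ is
$$\Gamma(\rho)=\max_{0\le e\le1}\ \frac{1+\sqrt\rho\,(1-e)^{3/14}(1+e)^{-2/7}}{\sqrt2-1+\sqrt\rho\,\big(\sqrt2-\sqrt{1+e}\big)}.\tag{1}$$
It is about 3.35 at $\rho=1$ and grows like $\rho^{11/28}$.
- **Exact solution (§2.6, §3).** In an explicit range, a single impulse is the cheapest way to reach a given plane and precession rate. This gives the global optimum for equal end radii and an accelerated precession, under explicit angle and perigee conditions.

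Section 4 applies the bounds to the example of [1].

## 2. Problem Formulation and Analysis

The lower bounds come from functions of the orbit that no thrust can change quickly. They are therefore global and require no enumeration of extremals.

### 2.1 Dynamics

The gravitational constant is set to 1. The osculating orbit has semi-major axis $a$, eccentricity $e$, inclination $I$, angular momentum $h$ and unit normal $N$. Its apsidal radii are $r_p=h^2/(1+e)$ and $r_a=h^2/(1-e)$, and its apogee speed is $v_a=(1-e)/h$.

With $k=\frac32J_2R_E^2$, the secular rates of the node and of the perigee are

$$w=-kW^7\cos I,\qquad \dot\omega=\tfrac k2W^7(5\cos^2I-1),\qquad W^7=a^{-3/2}h^{-4}.\tag{2}$$

Thus $W$ is the velocity of the circular orbit that precesses like the ellipse. Under a thrust acceleration $u$,

$$\dot{\mathbf r}=\mathbf v+S\times\mathbf r,\qquad \dot{\mathbf v}=-\mathbf r/r^3+S\times\mathbf v+u,\qquad S=w\,\mathbf e_z+\dot\omega N.\tag{3}$$

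Short-period terms and drag are ignored, as in [1].

Let $n(t)$ be the normal $N(t)$ turned by $-\int_0^tw\,dt$ about the polar axis. Denote by $u_t$, $u_n$, $u_\parallel$ the transverse, normal and in-plane parts of $u$, and by $E$ the Keplerian energy. Then

$$\dot E=\mathbf v\cdot u,\qquad \dot h=ru_t,\qquad |\dot n|=r|u_n|/h.\tag{4}$$

### 2.2 Optimal Control Problem

A *transfer* joins the circular orbit $(V_0,I_0,\Omega_0)$ at date 0 to the circular orbit $(V_f,I_f,\Omega_f)$ at date $T$. The positions along these orbits are free. The cost is $J=\int|u|\,dt$.

Finitely many impulses are allowed. An impulse is a path of $\mathbf v$ at frozen date and position, and its cost is its length. It obeys Eq. (4) in an auxiliary time, so it needs no separate treatment. Throughout the transfer, the osculating orbit must be an ellipse with $r_p\ge R$, where $R\ge R_E$ is given.

The *mean rate* is $\bar w=\frac1T\int_0^Tw\,dt$. A transfer is *passive* if $\bar wT=\Omega_f-\Omega_0$, meaning that precession makes the whole RAAN change. The transfers of [1] are passive.

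Edelbaum's cost between two circular orbits [2] is the distance $\Delta_E$ of the metric $dV^2+(\pi V/2)^2dI^2$:

$$\Delta_E^2=V^2+V'^2-2VV'\cos\min\big(\pi,\tfrac\pi2|I-I'|\big).\tag{5}$$

Our reference cost is

$$C=\inf\big\{\Delta_E(V_0,I_0;V,I)+\Delta_E(V,I;V_f,I_f)\ :\ -kV^7\cos I=\bar w,\ \ V\le R^{-1/2}\big\}.\tag{6}$$

This is the Split Edelbaum Strategy with the leg durations neglected [1, §3.3]. No trajectory of Cerf's model with mean rate $\bar w$ and radius at least $R$ costs less, because it must cross an orbit of rate $\bar w$.

### 2.3 Preliminary Properties

**Property 1 : Reduction to the apsides**

The derivatives of a smooth function $F(h,e)$ under a tangential impulse at perigee and at apogee are

$$\partial_pF=r_pF_h+2hF_e,\qquad \partial_aF=r_aF_h-2hF_e.$$

Almost everywhere along a transfer,

$$|\dot F|\le\max(|\partial_pF|,|\partial_aF|)\,|u_\parallel|,\qquad |\dot n|\le|u_n|/v_a.\tag{7}$$

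Indeed, for $e>0$ we can write $dF=\lambda\,dE+\lambda'dh$. By Eq. (4), $\dot F$ is the scalar product of $u_\parallel$ with a vector of squared norm

$$2\lambda^2(E+1/r)+2\lambda\lambda'h+\lambda'^2r^2.$$

This expression is convex in $r$, so it is largest at an apsis, where the vector is tangential. At almost every date with $e=0$ we have $\dot e=0$, and $rF_h$ is the mean of $\partial_pF$ and $\partial_aF$. The bound on $\dot n$ follows from $r\le r_a$.

**Property 2 : Sensitivity of the precession**

For $-1<\varepsilon<1$ define

$$b(\varepsilon)=\frac{(1+\varepsilon)^{3/14}}{(1-\varepsilon)^{2/7}},\qquad A(\varepsilon)=\frac{(1+\varepsilon)^{3/14}}{(1-\varepsilon)^{11/14}},\qquad B(\varepsilon)=\frac{1+\varepsilon/7}{(1-\varepsilon^2)^{11/14}}.$$

At an apsis of radius $r$ and speed $v$, set $\varepsilon=1-rv^2$. This equals $e$ at apogee and $-e$ at perigee. From $W^7=(2/r-v^2)^{3/2}(rv)^{-4}$ we get

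$$W=b(\varepsilon)/\sqrt r,\qquad W/v=A(\varepsilon),\qquad \partial W/\partial v=-B(\varepsilon).\tag{8}$$

The functions $b$ and $A$ increase, $B$ increases on $[0,1)$, and $B/A=(1+\varepsilon/7)/(1+\varepsilon)$ decreases. Moreover

$$B(-e)\le B(e)\le A(e)\le 1/(1-e).\tag{9}$$

**Property 3 : Splitting into two legs**

The rate $w$ varies continuously, so every transfer meets an orbit with $w=\bar w$. We call it the *drift orbit*, whether or not the vehicle coasts there. It cuts the transfer into two *legs*, with $J=\Delta_0+\Delta_f$.

Eq. (7) is invariant under time reversal and under the Keplerian change of scale. Each leg $j\in\{0,f\}$ can thus be read as starting from a circular orbit with normal $n_j$, and scaled so that $V_j=1$.

Let $s<1/3$ be the cost spent so far, and $\alpha$ the angle between $n$ and $n_j$. We have $\partial_av_a=1$, $|\partial_pv_a|=2+\frac{1-e}{1+e}\le3$, and $|\dot e|\le2(1-e)|u|/v_a$. Integrating Eq. (7) gives

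$$v_a\ge1-3s,\qquad \alpha\le\frac{s}{1-3s},\qquad 1-e\ge(1-3s)^{2/3}.\tag{10}$$

### 2.4 General Lower Bound

Set $x=Wn$. Eqs. (7–9) give $|\dot x|\le|u|/(1-e)$. Let $V_m=\min(V_0,V_f)$ and assume $J<V_m/3$. By Eq. (10), the drift orbit satisfies

$$|x-V_0n_0|+|x-V_fn_f|\le\int_0^J(1-3s/V_m)^{-2/3}ds=V_m\big[1-(1-3J/V_m)^{1/3}\big].\tag{11}$$

Hence $J\ge\ell-\ell^2/V_m$ for every $\ell\ge0$ that does not exceed the left side. This also holds if $J\ge V_m/3$, since $\ell-\ell^2/V_m\le V_m/4$.

Two choices of $\ell$ are useful. The first is

$$L=\inf_{x\in\mathbb R^3}\ |x-V_0N_0|+|x-V_f\,n_f(x)|,$$

where $n_f(x)$ is the target normal turned by $k|x|^6x_zT$ about the polar axis. The number $L$ depends only on the mission data.

The second is $\ell=\frac2\pi C$. It is admissible for three reasons:

- The circular orbit $(W,I)$ is feasible in Eq. (6), since $W=b(-e)/\sqrt{r_p}\le R^{-1/2}$.
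- On each leg, $|I-I_j|\le\alpha$.
- Since $\sin\min(\frac\pi2,\frac{\pi\alpha}4)\le\frac\pi2\sin\frac\alpha2$, it follows that $\Delta_E\le\frac\pi2|x-V_jn_j|$.

For sharpness, tilt a polar circular orbit of velocity $V$ by a small angle $\eta$ at a node, and tilt it back at a later node. This transfer is passive, with $J\le2V\eta$. A drift orbit of cost $O(\eta)$ in Eq. (6) has velocity $V+O(\eta)$, so its tilt is $\eta+O(\eta^2)$. Therefore $C\sim\pi V\eta$.

**Property 4 : General lower bound**

*Every transfer, passive or not, satisfies*

$$J\ge L-\frac{L^2}{V_m}\qquad\text{and}\qquad J\ge\frac2\pi C-\frac{4C^2}{\pi^2V_m}.$$

*The leading constant $2/\pi$ cannot be increased, even for passive transfers.*

### 2.5 Worst-Case Ratio

Large maneuvers call for other coordinates. Define

$$c(e)=\sqrt2-\sqrt{1+e},\qquad D=c(e)/\sqrt{r_p},\qquad y=-\ln\big(V_j\sqrt{r_p}\big).$$

Here $D$ is the escape impulse at perigee. A leg starts with $y=0$ and $D=D_j=c(0)V_j$.

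**Lower bound**

At perigee, $\partial_pD=-1$ and $\partial_py=0$. At apogee, with $\tau=\sqrt{1+e}$,

$$D\,\partial_ay=-m,\qquad \partial_aD=1-m,\qquad m=\frac2{\tau(\sqrt2+\tau)}\in(0,1).$$

Also $D/v_a=\tau/(\sqrt2+\tau)\le1/2$. Applying Property 1 to the linear combinations of $D$ and $y$ gives

$$\dot D^2+D^2\big(\dot y^2+4|\dot n|^2\big)\le|u|^2.$$

Consider the plane curve with polar radius $D$ and polar angle $\int(\dot y^2+4|\dot n|^2)^{1/2}dt$. Its length is at most $\Delta_j$. It turns by at least $\Theta=(y^2+4\alpha^2)^{1/2}$, evaluated at the end of the leg. Hence

$$\Delta_j^2\ge D_j^2+D^2-2D_jD\cos\min(\pi,\Theta).\tag{12}$$

We claim that

$$\frac{\Delta_j}{D_j+D}\ \ge\ \frac{\Delta_E(V_j,I_j;W,I)}{V_j+W}.\tag{13}$$

If $\Theta\ge\pi$, the left side is at least 1 and the right side is at most 1. Otherwise put $y_D=\ln(D/D_j)$ and $y_W=\ln(W/V_j)$, and use in Eqs. (5) and (12) the identity

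$$\frac{P^2+Q^2-2PQ\cos\phi}{(P+Q)^2}=1-\frac{\cos^2(\phi/2)}{\cosh^2\big(\frac12\ln(P/Q)\big)}.$$

It then suffices to show

$$\frac{\cos(\Theta/2)}{\cosh(y_D/2)}\le\frac{\cos(\pi|I-I_j|/4)}{\cosh(y_W/2)}.\tag{14}$$

The inequalities $c(e)/c(0)\le1-e\le b(-e)\le1$ give $y_D\le y_W\le y$. Therefore

$$\cosh(y_W/2)\le\cosh(y_D/2)\cosh(y/2).$$

Next, $\cos\sqrt t$ is convex on $[0,\pi^2]$, and we apply this at the points $t=(y/2\pm\alpha)^2$. Since $\cos t\cosh t\le1$ for $|t|\le\pi/2$,

$$\cos\frac\Theta2\le\cos\frac y2\,\cos\alpha\le\frac{\cos(\pi|I-I_j|/4)}{\cosh(y/2)}.$$

The last two displays prove Eq. (14), hence Eq. (13).

With $\sigma=\exp y$, Eq. (13) reads

$$\Delta_E\le\frac{1+\sigma b(-e)}{c(0)+\sigma c(e)}\,\Delta_j.\tag{15}$$

The fraction is nondecreasing in $\sigma$ because $c(e)\le c(0)b(-e)$. If the end radii are at most $\rho R$, then $\sigma\le\sqrt\rho$. Adding the two legs gives $C\le\Gamma(\rho)J$.

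**Extremal transfers**

Take $R=1$, $V_0=V_f=\rho^{-1/2}$ and $I_0=I_f=\eta$ small. Fix $e\in(0,1)$. The vehicle performs the following steps.

1. It raises its apogee to a large radius $M$.
2. At apogee it sets the perigee radius to 1 and the inclination to $\pi-\eta$.
3. At perigee it brakes to the eccentricity $e$.
4. It coasts for $q$ revolutions, then undoes steps 3, 2 and 1.

The departure point is chosen so that the first high apogee lies on the line of nodes. By Eq. (2), the line of apsides turns in each revolution by

$$\nu=\pi k(5\cos^2I-1)/h^4.\tag{16}$$

During the coast $h^2=1+e$, so $d\nu/de\ne0$. A change of $e$ by $O(1/q)$ therefore puts the second high apogee on the line of nodes too, and the transfer is passive.

Let $q\to\infty$, then $M\to\infty$, then $\eta\to0$. We obtain

$$J\to2\big[c(0)V_0+c(e)\big],\qquad U:=(\bar w/k)^{1/7}\to b(-e).$$

A circular orbit of rate $\bar w>0$ has $I>\pi/2$ and $V=U|\cos I|^{-1/7}$. We show that its distance $\Delta_E$ from $(V_0,0)$ is at least $V_0+U$. For $I\ge2$ this distance is $V_0+V$. For $\pi/2<I<2$ it is at least $V_0+V|\cos(\pi I/2)|$, so it is enough to check that $|\cos(\pi I/2)|^7\ge|\cos I|$. Both sides increase with $I$, and:

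- on $[\pi/2,1.74]$, the left side is above 0.17 and the right side is below 0.17;
- on $[1.74,2]$, the left side is above 0.5 and the right side is below 0.42.

The triangle inequality now gives $C\ge2(V_0+U)-\pi V_0\eta$. The lower limit of $C/J$ is thus at least the fraction in Eq. (1).

**Property 5 : Exact worst-case ratio**

*Over all transfers with perigee radius at least $R$ and end radii at most $\rho R$, the supremum of $C/J$ equals $\Gamma(\rho)$. Passive transfers approach it.*

As $e\to1$, $b(-e)\sim2^{1/28}c(e)^{3/14}$. Substituting $t=\sqrt\rho\,c(e)$ in Eq. (1) gives, as $\rho\to\infty$,

$$\Gamma(\rho)\sim2^{1/28}\rho^{11/28}\max_{t>0}\frac{t^{3/14}}{\sqrt2-1+t}\approx1.22\,\rho^{11/28}.$$

The growth is due to the precession constraint. Indeed, Eq. (15) with $e=0$ shows that Edelbaum's cost never exceeds $1+\sqrt2$ times the cost of a transfer between the same radii and inclinations. Bi-parabolic transfers approach this factor when $|I_f-I_0|\ge2$.

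The extremal transfers above mark the limit of the passive problem. They are not practical missions, since their RAAN change would be cheaper by direct thrust.

### 2.6 Single Impulse Bound

We now sharpen Property 4 for legs that accelerate the precession. Consider a leg of cost $\Delta$, scaled so that $V_j=1$. For each orbit define $\varepsilon_*$ by $b(\varepsilon_*)=W$, and set $g=\sqrt{1-\varepsilon_*}$. Equivalently,

$$(2-g^2)^{3/2}g^{-4}=W^7.\tag{17}$$

Thus $g$ is the horizontal speed at radius 1 that produces the same $W$. A single impulse of size $|gn-n_j|$ reaches the same plane and the same precession rate as the leg.

Put $K=\max(1,r_a)^{11/8}$. We first show that

$$0<\partial_pg\le\partial_ag\le K,\qquad g/v_a\le K.\tag{18}$$

By Eq. (8),

$$\partial_pg=\frac{B(-e)}{B(\varepsilon_*)},\qquad \partial_ag=\frac{B(e)}{B(\varepsilon_*)},\qquad \frac g{v_a}=\frac{A(e)}{A(\varepsilon_*)},\qquad \sqrt{r_a}=\frac{b(e)}{b(\varepsilon_*)}.$$

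If $r_a\le1$, then $e\le\varepsilon_*$ and the first three ratios are at most 1. If $r_a>1$, then $e>\varepsilon_*$, and $\partial_ag\le g/v_a$ because $B/A$ decreases. In that case the fourth ratio gives $(1-\varepsilon_*)/(1-e)\le r_a^{7/4}$, so

$$(g/v_a)^2=r_a(1-\varepsilon_*)/(1-e)\le r_a^{11/4}.$$

This proves Eq. (18). It shows that only a raised apogee can make thrust more efficient than the single impulse. We next show that this gain cannot repay its cost.

Fix a unit vector $p$ with $\gamma_0:=-p\cdot n_j\ge\frac{11}2\Delta$, and set $\gamma=-p\cdot n$. By Eq. (10) and $\gamma_0\le1$,

$$(1-3s)\gamma\ge(1-3s)\gamma_0-s\ge\gamma_0-4s\ge\tfrac{11}2(\Delta-s).$$

Hence $\gamma v_a\ge\frac{11}2(\Delta-s)\ge0$. Where $r_a>1$, we have $\partial_aK=0$ and $\partial_p\ln r_a=4/((1+e)v_a)$. It follows that

$$0\le(\Delta-s)\,\partial_pK\le\gamma K.\tag{19}$$

Where $r_a\le1$, $\dot K=0$ almost everywhere.

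Apply Property 1 to $-\gamma g+(\Delta-s)K$, with the two coefficients frozen. By Eqs. (18) and (19), each apsidal derivative is a difference of two numbers in $[0,\gamma K]$. The function $Z=g\,p\cdot n+(\Delta-s)K$ therefore satisfies

$$\dot Z\le K\Big(\gamma|u_\parallel|+\sqrt{1-\gamma^2}\,|u_n|-|u|\Big)\le0.$$

It starts at $p\cdot n_j+\Delta$ and ends at $g\,p\cdot n$, which gives the following result.

**Property 6 : Single impulse bound**

*For a leg of cost $\Delta$ with $V_j=1$, and any unit vector $p$ with $-p\cdot n_j\ge\frac{11}2\Delta$,*

$$\Delta\ge p\cdot(gn-n_j).\tag{20}$$

*In particular, if $d=gn-n_j$ satisfies $-d\cdot n_j\ge\frac{11}2|d|^2$, then no maneuver reaches the plane $n$ with the value $W$ for less than the single impulse $|d|$.*

For the last assertion, a cheaper leg would contradict Eq. (20) with $p=d/|d|$. The condition on $d$ describes a ball of radius $V_j/11$, about 680 m/s in low Earth orbit.

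## 3. Solution Method

This section treats non-equatorial end orbits of equal radius, scaled to 1, with rates $w_0$ and $w_f$. We assume $\bar w<\min(0,w_0,w_f)$. The case $\bar w>\max(0,w_0,w_f)$ follows by replacing $I$ with $\pi-I$.

### 3.1 Convex Problem

Represent an orbit by the point $G=(G_x,G_z)=g(\sin I,\cos I)$. The end orbits become unit vectors $G_0$ and $G_f$. By Eq. (17), the orbits with $w\le\bar w$ lie in

$$\mathcal K=\Big\{G:\ G_x\ge0,\ \ |G|<\sqrt2,\ \ kG_z\ge|\bar w|\,|G|^5\big(2-|G|^2\big)^{-3/2}\Big\}.$$

The last expression is an increasing convex function of $|G|$ that blows up at $\sqrt2$. The set $\mathcal K$ is therefore convex and compact. It contains neither $G_0$ nor $G_f$.

**Convex problem**

$$H=\min_{G\in\mathcal K}\ |G-G_0|+|G-G_f|.\tag{21}$$

Let $G^*$ be a minimizer, and $p_j$ the unit vector from $G_j$ to $G^*$. We assume the *angle condition*

$$\cos\beta_j:=-p_j\cdot G_j\ \ge\ \tfrac{11}2H,\qquad j=0,f.\tag{22}$$

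The rate constraint is then active at $G^*$. Otherwise $G^*$ would lie on the segment $[G_0,G_f]$, where $\cos\beta_j=H/2$. Eq. (22) also implies that $|G|$ decreases along each segment from $G_j$ to $G^*$.

The condition is mild for plane phasing, where $I_0=I_f<\pi/2$. There $p_j$ is the inward normal of $\mathcal K$. It makes with $-G^*$ an angle $\psi\ge\beta_j$ such that

$$\tan\psi=\frac{2-g^2}{8-g^2}\tan I\le\tfrac14\tan I_0.$$

So Eq. (22) holds whenever $H\le\frac8{11}(16+\tan^2I_0)^{-1/2}$. At 800 km, with an inclination of 82 or 98 deg, this covers all costs up to 660 m/s.

### 3.2 Global Optimality

Suppose that a transfer with mean rate $\bar w$ has $J<H$. Its drift orbit gives a point $G\in\mathcal K$.

On leg $j$, choose $p$ in the plane of $n_j$ and $n$, at the angle $\beta_j$ from $-n_j$ and leaning toward $n$. Eq. (22) makes it admissible in Property 6. Since $|I-I_j|\le\alpha\le2/5$ by Eq. (10),

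$$\Delta_j\ge\cos\beta_j-g\cos(\beta_j+\alpha)\ge\cos\beta_j-g\cos(\beta_j+|I-I_j|)\ge p_j\cdot(G-G_j).$$

Optimality in Eq. (21) means $(p_0+p_f)\cdot(G-G^*)\ge0$. Adding the two legs gives $J\ge H$, a contradiction.

### 3.3 Attainment

Assume that the ellipse with apogee radius 1 and apogee speed $|G^*|$ has perigee radius above $R$. At a node of radius 1, a horizontal impulse moves $G$ by exactly its own size.

**Two impulses**

An impulse at a node reaches $G^*$. Suppose that $T$ is a whole number of revolutions of this ellipse, during which the apsides turn by a multiple of $\pi$. Then a second impulse at date $T$ completes a passive transfer of cost $H$.

**Any long duration**

Fix $\eta>0$. By Eq. (16), the points $G$ with $\nu/\pi$ rational are dense. On such an ellipse the vehicle returns periodically to an apogee located at a node.

Choose a polygon from $G_0$ to $G_f$, close to the broken line through $G^*$ and of length less than $H+\eta$. Take its intermediate vertices in this dense set, with $G_x>0$, $|G|<1$ and perigee radius above $R$. Take one of them, $G'$, interior to $\mathcal K$, so that its rate satisfies $w'<\bar w<w_f$.

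After a short initial coast, the vehicle follows the polygon and waits for a return at each vertex. Define $\lambda\in(0,1)$ by $\lambda w'+(1-\lambda)w_f=\bar w$. At $G'$ the vehicle stays for the multiple of the return time nearest to $\lambda T$. It spends the remaining time on the final orbit.

The error $\int w\,dt-\bar wT$ is bounded independently of $T$. Since $\partial w/\partial I\ne0$ on the final orbit, it is cancelled by a tilt of size $O(1/T)$, applied and removed at two node passages about $(1-\lambda)T/2$ apart. For large $T$ this passive transfer costs at most $H+\eta$.

**Bounded acceleration**

Let $f>0$, and take the sides of the polygon small. Because $J_2$ is small, $(\mathbf r,\dot{\mathbf r})$ are coordinates near these orbits. Eq. (3) becomes $\ddot{\mathbf r}=\Phi+\Lambda u$, with $\Phi$ and $\Lambda$ smooth and $\Lambda$ invertible.

An impulse $\delta$ at date $t_1$ makes $\dot{\mathbf r}$ jump by $d=\Lambda\delta+O(|\delta|^2)$. Set $\tau=|\delta|/f$ and add $d\,(\tau-|t-t_1|)^2/(4\tau)$ to $\mathbf r(t)$ for $|t-t_1|\le\tau$. This removes the jump and leaves the rest of the trajectory unchanged.

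The new control is $\delta/(2\tau)+O(|\delta|)$, which is smaller than $f$. The cost and $\int w\,dt$ change by $O(|\delta|^2)$, and the sum of these changes tends to zero with the side length.

**Property 7 : Exact solution**

*Under the assumptions of this section and Eq. (22), every transfer with mean rate $\bar w$ costs at least $H$. If the perigee radius of $G^*$ exceeds $R$, then:*

- *two impulses attain $H$ when the duration is aligned as above;*
- *the minimum cost of passive transfers tends to $H$ as $T\to\infty$ with $\bar w$ fixed;*
- *for any $f,\eta>0$ and all large $T$, the same mission can be flown with $|u|\le f$, a cost at most $H+\eta$, and a RAAN change by thrust at most $\eta$.*

### 3.4 Solution Recap

| Setting | Lower bound on $J$ | Sharpness |
|---|---|---|
| Given mission, any use of thrust | $L-L^2/V_m$ | Not claimed |
| Given $\bar w$ | $\frac2\pi C-\frac4{\pi^2}C^2/V_m$ | Best leading constant |
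| Given $\bar w$, end radii at most $\rho R$ | $C/\Gamma(\rho)$ | Best constant for each $\rho$ |
| Given $\bar w$, hypotheses of Property 7 | $H$ | Exact infimum |

Table 1 : Lower bounds

## 4. Application Case

### 4.1 Example Data

The mission of [1, §4] lasts 100 days, with a maximal acceleration of $3.5\times10^{-3}$ m/s². The cost found there is 598.1 m/s. We use $\mu=3.986005\times10^{14}$ m³/s², $R_E=6378137$ m and $J_2=1.08266\times10^{-3}$. The velocities are recomputed from the altitudes and differ by about 2 m/s from those printed in [1].

| | Initial orbit | Final orbit |
|---|---|---|
| Altitude (km) | 800 | 900 |
| Velocity (m/s) | 7451.83 | 7400.46 |
| Inclination (deg) | 98 | 99 |
| Precession rate (deg/day) | 0.9170 | 0.9821 |
| RAAN (deg) | 0 at day 0 | 128.2 at day 100 |

Table 2 : End orbits

### 4.2 Lower Bound

The radii differ, so we apply Property 6 to each leg separately. Any thrust is allowed, including direct RAAN changes. Suppose that $J\le486$ m/s.

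**A priori bounds**

We have $\Delta_0/V_0+\Delta_f/V_f<0.0657$. By Eq. (10) the two angles $\alpha_j$ sum to less than 0.082 rad, so the drift inclination lies between 96.1 and 100.9 deg.

Let $\theta_j\ge0$ be the difference of longitude between $n$ and $n_j$, and $\theta=\theta_0+\theta_f$. The identity $|n-n_j|^2=4\sin^2\frac{I-I_j}2+4\sin I\sin I_j\sin^2\frac{\theta_j}2$ gives

$$|n-n_j|\ge0.9997\sqrt{(I-I_j)^2+(0.984\,\theta_j)^2},\qquad \theta\le0.084.\tag{23}$$

Put $z_j=\ln(W/V_j)$, so that $z_f=z_0+0.0069175$. Let $g_j$ be the value of $g$ for leg $j$, and $\delta_j=1-g_j$. By Eq. (17),

$$d\delta/dz=7g(2-g^2)/(8-g^2)\le1.05.$$

Property 6 with $p=-n_j$ gives $\delta_0+\delta_f<0.0657$, hence $\delta_j\le0.037$. The function $\delta(z)$ is convex for $g\ge0.87$. Its tangent at $g=0.975$ yields

$$\delta_j\ge1.016\,z_j-0.0002.\tag{24}$$

**RAAN constraint**

The rate $\bar w$ is positive, so $\bar wT\ge2.23751-\theta$, whatever multiple of $2\pi$ is added to the RAAN change. Also $kV_0^7T=11.5004$.

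Take logarithms. Bound $\ln|\cos I|$ from above by its tangent at 99.75 deg, and $\ln(2.23751-\theta)$ from below by its chord on $[0,0.084]$. With $\xi=I-99.75$ deg, expressed in radians,

$$7z_0+5.82\,\xi+0.456\,\theta\ge0.13875.\tag{25}$$

**Cost of the legs**

The vector $g_jn-n_j$ has the component $-\delta_j\cos(\alpha_j/2)$ along $n+n_j$, and the component $\frac12(1+g_j)|n-n_j|$ along $n-n_j$. Choose $p$ in the plane of these two directions. Property 6, Eq. (23) and the Cauchy–Schwarz inequality give

$$\Delta_j/V_j\ge P_j\delta_j+Q_j(I-I_j)+0.0965\,\theta_j,$$

provided that $P_j\ge0.362$ and

$$\Big(\frac{P_j}{0.999}\Big)^2+\frac{Q_j^2+(0.0965/0.984)^2}{0.981^2}\le1.$$

Both conditions hold for $(P_0,Q_0)=(0.553,0.811)$ and $(P_f,Q_f)=(0.900,0.414)$. Adding the legs and using Eqs. (24) and (25),

$$J\ge269.3+1564.8\,(7z_0+5.82\,\xi+0.456\,\theta)\ge486.4\ \text{m/s}.$$

This contradicts the assumption. Every transfer therefore costs more than 486 m/s.

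### 4.3 Comparison with Averaged Transfers

To see how close the bound is, we return to the averaged circular model. As in [5], the engine fires only on arcs of half-width $\varphi$, here centered on the nodes:

$$\dot V=-\frac{2\varphi}\pi f\cos\beta,\qquad \dot I=\frac{2\sin\varphi}{\pi V}f\sin\beta.$$

These are Edelbaum's equations with the acceleration $2\varphi f/\pi$, and with $\pi/2$ replaced by $\kappa=\varphi/\sin\varphi$. The legs are straight lines in the polar coordinates $(V,\kappa I)$.

Take $\varphi=\pi/8$, the engine of [1], and a drift orbit at 7618 m/s and 99.7 deg. Its rate is 1.2955 deg/day. The legs cost 283.3 and 237.0 m/s, and they last 3.75 and 3.14 days.

Along a leg, with $\chi=\dot V/V$,

$$\frac{d^2}{dt^2}\ln w=-7\chi^2+2\chi\dot I\tan I-(1+\tan^2I-7\kappa^2)\dot I^2\le0,$$

because $6\tan^2I>49\kappa^2-7$. The mean rate of a leg is thus at least the geometric mean of its end rates, and the total precession exceeds 128.24 deg. The surplus is removed by leaving the drift orbit slightly earlier.

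If the acceleration is unbounded and $\varphi\to0$, the drift orbit at 7606.6 m/s and 99.7 deg gives 497.3 m/s.

| Transfer | Model | Cost (m/s) | Saving |
|---|---|---|---|
| Solution of [1] | Averaged | 598.1 | – |
| Nodal arcs, same engine | Averaged | 520.3 | 13.0 % |
| Nodal arcs, unbounded acceleration | Averaged | 497.3 | 16.9 % |
| Any transfer | Eq. (3) | > 486 | < 18.8 % |

Table 3 : Costs for the example of [1]

## 5. Conclusion

The loss of the Split Edelbaum Strategy has been bounded against all thrust laws in the secular $J_2$ model. At equal mean precession rate, with the leg durations neglected, the worst factor tends to $\pi/2$ for small maneuvers and equals $\Gamma(\rho)$ in general.

For equal end radii and an accelerated precession, under the angle and perigee conditions, the global optimum reduces to a convex problem in two variables. The drift orbit is an ellipse whose apogee remains at the initial altitude, and any engine approaches the optimal cost when the duration is long.

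The exact optimum remains open for unequal radii, for a slowed precession, and for a finite duration with bounded thrust. Properties 4 and 6 still give lower bounds in these cases. On the example of [1], the bound lies about 2 % below the cost of an explicit averaged transfer with unbounded acceleration.

**References**

[1] Cerf, M., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession," arXiv:1503.00644, 2015.

[2] Edelbaum, T. N., "Propulsion Requirements for Controllable Satellites," *ARS Journal*, Vol. 31, 1961, pp. 1079-1089.

[3] Wen, C., et al., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession and Yaw Switch Steering," *Journal of Guidance, Control, and Dynamics*, Vol. 44, 2021.

[4] Casalino, L., Forestieri, A., "Approximate Optimal LEO Transfers with J2 Perturbation and Dragsail," *Acta Astronautica*, Vol. 192, 2022, pp. 379-389.

[5] Huang, A.-Y., Luo, Y.-Z., Li, H.-N., "Optimization of Low-Thrust Rendezvous Between Circular Orbits via Thrust-Switch Strategy," *Journal of Guidance, Control, and Dynamics*, Vol. 45, 2022.

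[6] Huang, A.-Y., Li, H.-N., "Simplified Optimization Model for Low-Thrust Perturbed Rendezvous Between Low-Eccentricity Orbits," arXiv:2211.07812, 2022.

[7] Shen, H.-X., Casalino, L., "Simple ΔV Approximation for Optimization of Debris-to-Debris Transfers," arXiv:2004.02225, 2020.

[8] Iskender, O. B., Felicetti, L., Gokturk, K., Tellett, D., Baker, A., "Drift-Aware Multi-Target Space Tug Logistics Using Natural Orbital Precession," arXiv:2607.22974, 2026.

[9] Gobetz, F. W., Washington, M., Edelbaum, T. N., "Minimum-Impulse Time-Free Transfer Between Elliptic Orbits," NASA CR-636, 1966.

[10] Vinh, N. X., Marchal, C., "Analytical Solutions of a Class of Optimum Orbit Modifications," *Journal of Optimization Theory and Applications*, Vol. 5, No. 3, 1970.

[11] Marec, J.-P., *Optimal Space Trajectories*, Elsevier, 1979.

**Acronyms**

| | |
|---|---|
| LEO | Low Earth Orbit |
| RAAN | Right Ascension of the Ascending Node |
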